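# On Elementary Proofs of Estimation Bounds for Modal Decompositions

Claude

*Autonomous unpublished manuscript*

***Abstract*—The modal decomposition of a bivariate distribution is the singular value decomposition (SVD) of its normalized probability table. Makur, Wornell, and Zheng bounded the error in estimating its dominant singular values by means of a vector Bernstein inequality and Lidskii's inequality. We give a short, self-contained proof of their theorem, in which random signs attached to the cells of the table reduce the problem to coin tossing. The proof quadruples their exponent and removes their restriction on the deviation. We also prove their companion bound for singular vectors, with the same constants, using row sums of non-negative matrices in place of the matrix Bernstein inequality.**

## I. Introduction

The expansion of a joint distribution into orthogonal modes goes back to Hirschfeld [1]. It underlies the maximal correlation studied by Rényi [2] and the alternating conditional expectations algorithm of Breiman and Friedman [3]. Non-asymptotic guarantees for estimating the dominant modes when the marginals are known were given by Makur, Wornell, and Zheng [4], with details in their manuscript with Huang [5]. Huang and Xu [6] computed asymptotic error exponents for feature estimation without assuming known marginals.

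This paper has two main contributions. The first is a simpler proof of the main estimation theorem of [4], namely Theorem 3 there, which is given in full in section III-A. The second is an elementary proof of the companion result [4, Theorem 6] in section III-B. For completeness, section II treats the two structural theorems of [4] and corrects one assertion in them; section III does not depend on it. Our theorems carry the same numbers as their counterparts in [4]. We use only basic linear algebra, including the SVD, and the Cauchy–Schwarz, Jensen, and Markov inequalities.

### A. Modal Decompositions of Bivariate Distributions

Let $P=P_{X,Y}$ be a distribution on a finite set $\mathcal X\times\mathcal Y$ with strictly positive marginals $P_X,P_Y$, and let $K\triangleq\min\{|\mathcal X|,|\mathcal Y|\}$. We write $\|\cdot\|$, $\|\cdot\|_{\rm s}$, and $\|\cdot\|_{\rm F}$ for the Euclidean, spectral, and Frobenius norms, and $\|\cdot\|_Q$ for the norm of $\mathcal L^2(Q)$. Inequalities between vectors or matrices are entry-wise.

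The *conditional expectation operator* is $(\mathbf P_{X|Y}f)(y)\triangleq\mathbb E[f(X)|Y=y]$. The *divergence transition matrix* (DTM) $\mathbf B$ and its centered version $\tilde{\mathbf B}$ have $(y,x)$th entries
$$
\frac{P(x,y)}{\sqrt{P_X(x)P_Y(y)}}\qquad\text{and}\qquad\frac{P(x,y)-P_X(x)P_Y(y)}{\sqrt{P_X(x)P_Y(y)}},\tag{1}
$$
respectively. We have $\mathbf B\sqrt{P_X}=\sqrt{P_Y}$ and $\mathbf B^{\rm T}\sqrt{P_Y}=\sqrt{P_X}$. Together with $\mathbb E[f(X)g(Y)]\le\|f\|_{P_X}\|g\|_{P_Y}$, this gives $\|\mathbf B\|_{\rm s}=1$. Thus $\tilde{\mathbf B}$ is $\mathbf B$ with a top singular mode removed, and it has an SVD
$$
\tilde{\mathbf B}=\sum_{i=1}^{K}\sigma_i\,\boldsymbol\psi_i^Y(\boldsymbol\psi_i^X)^{\rm T},\qquad 1\ge\sigma_1\ge\dots\ge\sigma_K=0.
$$
This is the *modal decomposition* of $P$. The $\sigma_i$ are the *maximal correlations*, and the functions $f_i^*\triangleq\boldsymbol\psi_i^X/\sqrt{P_X}$, $i<K$, are the *features*. They are taken to have mean zero, so that $\|\mathbf P_{X|Y}f_i^*\|_{P_Y}=\sigma_i$.

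### B. Motivation: What Earlier Proofs Require

The proof of [4, Theorem 3] rests on the vector Bernstein inequality of [7] and on Lidskii's majorization inequality. The shortest alternative we know from standard tools combines Mirsky's perturbation inequality [8] with a Euclidean concentration bound derived from McDiarmid's inequality [9], as in [10, Proposition A.1]. That route needs a Doob martingale, a bounded-differences estimate, Hoeffding's lemma applied conditionally, and a separate estimate of the mean. It gives a better exponent than ours far in the tail.

We replace all of its probabilistic steps by one use of Jensen's inequality and the moment generating function of a coin toss. The ingredients have precedents. The coin-toss estimate is Hoeffding's [11]. Recovering a Euclidean norm from random signs is the idea behind the sketch of Alon, Matias, and Szegedy [12] and domain compression in distribution testing [13]. Pinelis [14] used the hyperbolic cosine of a norm in a martingale argument. We know of no earlier proof that combines them as below. The one matrix fact we need is von Neumann's trace inequality [15], and we include its known proof by summation by parts, cf. [16].

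The proof of [4, Theorem 6] uses Weyl's inequality and the matrix Bernstein inequality, which is derived in [17] from Lieb's concavity theorem. Other approaches to general matrix concentration use exchangeable pairs [18] or symmetrization [19], together with trace inequalities for non-commuting matrices. We use the classical trace method, cf. [20], and observe that non-negativity makes such inequalities unnecessary here.

## II. Characterization of Operators

### A. Characterization of DTMs

**Theorem 1** (Characterization of DTMs)**.** *Let $\mathbf M\in\mathbb R^{|\mathcal Y|\times|\mathcal X|}$.*

1. *$\mathbf M$ is the DTM of a strictly positive distribution if and only if $\mathbf M>\mathbf 0$ and $\|\mathbf M\|_{\rm s}=1$.*
2. *$\mathbf M$ is a DTM if and only if $\mathbf M\ge\mathbf 0$, $\|\mathbf M\|_{\rm s}=1$, and each of $\mathbf M^{\rm T}\mathbf M$ and $\mathbf M\mathbf M^{\rm T}$ fixes a strictly positive vector.*
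3. *The map $P\mapsto\mathbf B$ is continuous. It is injective on the distributions with $\sigma_1<1$, which include all strictly positive distributions.*

*Proof.* Necessity in parts 1 and 2, and continuity, follow from section I-A.

For sufficiency in part 2, let $\mathbf v>\mathbf 0$ be a unit vector fixed by $\mathbf M^{\rm T}\mathbf M$. The condition on $\mathbf M\mathbf M^{\rm T}$ excludes zero rows, so $\mathbf u\triangleq\mathbf M\mathbf v>\mathbf 0$. Then $P(x,y)\triangleq u_yM_{yx}v_x$ is a distribution with marginals $v_x^2$ and $u_y^2$, and its DTM is $\mathbf M$.

For part 1 we use the usual Perron argument. Let $\mathbf M>\mathbf 0$ have norm one, and let $\mathbf w\neq\mathbf 0$ be fixed by $\mathbf M^{\rm T}\mathbf M$. If $\mathbf w$ had entries of both signs, taking absolute values would strictly increase $\|\mathbf M\mathbf w\|=\|\mathbf w\|$, which is impossible. Hence, up to sign, $\mathbf w=\mathbf M^{\rm T}\mathbf M\mathbf w>\mathbf 0$. The same applies to $\mathbf M^{\rm T}$, so part 1 follows from part 2.

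No two such vectors $\mathbf w$ are orthogonal, so $\sigma_1<1$ when $P>0$. Whenever $\sigma_1<1$, the matrix $\mathbf B$ determines its positive unit singular vectors $\sqrt{P_X}$ and $\sqrt{P_Y}$, and hence $P$. ∎

Part 3 of [4, Theorem 1] asserts injectivity on all distributions with positive marginals. This is false: every table $\operatorname{diag}(a,1-a)$ with $0<a<1$ has the identity as its DTM.

### B. Conditional Expectation Operators

**Theorem 2** (Weak Contraction)**.** *For every distribution $Q_X>0$, the norm of $\mathbf P_{X|Y}:\mathcal L^2(Q_X)\to\mathcal L^2(P_Y)$ satisfies*
$$
\|\mathbf P_{X|Y}\|^2_{Q_X\to P_Y}\ge\sum_x\frac{P_X(x)^2}{Q_X(x)}=1+\chi^2(P_X\|Q_X).
$$
*Its minimum over $Q_X$ is $1$, attained only at $Q_X=P_X$.*

*Proof.* For $f=P_X/Q_X$, we have $\|\mathbf P_{X|Y}f\|_{P_Y}\ge\mathbb E[f(X)]=\|f\|_{Q_X}^2$. So the norm is at least $\|f\|_{Q_X}$, which is the stated bound and exceeds $1$ unless $Q_X=P_X$. In that case the norm is $\|\mathbf B\|_{\rm s}=1$. ∎

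## III. Sample Complexity Analysis

We adopt the model of [4]. Fix $k\in\{1,\dots,K-1\}$. The marginals are known, and all their entries are at least $p_0>0$. Let $\hat P$ be the empirical distribution of $n$ i.i.d. samples $Z_i=(X_i,Y_i)$ from $P$. Replacing $P(x,y)$ by $\hat P(x,y)$ in the definition (1) of $\tilde{\mathbf B}$, while keeping the true marginals, gives a matrix with SVD
$$
\hat{\mathbf B}=\sum_{i=1}^K\hat\sigma_i\,\hat{\boldsymbol\psi}_i^Y(\hat{\boldsymbol\psi}_i^X)^{\rm T},\qquad\hat\sigma_1\ge\dots\ge\hat\sigma_K\ge0.
$$
The error $\boldsymbol\Delta\triangleq\hat{\mathbf B}-\tilde{\mathbf B}$ has entries $(\hat P-P)(x,y)/\sqrt{P_X(x)P_Y(y)}$. Viewing $\hat P-P$ as a vector indexed by $\mathcal X\times\mathcal Y$, we therefore have
$$
\|\boldsymbol\Delta\|_{\rm F}\le\|\hat P-P\|/p_0.\tag{2}
$$

### A. Estimation of Dominant Maximal Correlations

**Theorem 3** (Estimation Tail Bound I)**.** *For every $\delta\ge0$, the probability $q\triangleq\mathbb P\big(\sum_{i=1}^k|\hat\sigma_i-\sigma_i|\ge\delta\big)$ satisfies*
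$$
q\le2\exp\Big(-\frac{np_0^2\delta^2}{2k}\Big)\qquad\text{and}\qquad q\le\exp\Big(\frac14-\frac{np_0^2\delta^2}{8k}\Big).
$$

The second bound is [4, Theorem 3], where it is stated for $\delta\le\sqrt k/(p_0\sqrt2)$.

*Proof.* Give each cell $z\in\mathcal X\times\mathcal Y$ an independent uniform sign $\xi(z)\in\{\pm1\}$, independently of the data, and set
$$
W\triangleq\sum_z\xi(z)\big(\hat P(z)-P(z)\big)=\frac1n\sum_{i=1}^n\big(\xi(Z_i)-\mathbb E[\xi(Z_i)\,|\,\xi]\big).
$$

*Given the data,* $W$ has second moment $\|\hat P-P\|^2$. The function $s\mapsto\cosh(t\sqrt s)$ is convex on $[0,\infty)$, since its power series has non-negative coefficients. Jensen's inequality gives
$$
\cosh\big(t\|\hat P-P\|\big)\le\mathbb E[\cosh(tW)\,|\,Z_1,\dots,Z_n].\tag{3}
$$

*Given the signs,* $W$ is a centered average of $n$ i.i.d. coin tosses. For any $\zeta$ with values in $\{\pm1\}$, the function $\varphi(s)=\log\mathbb E e^{s(\zeta-\mathbb E\zeta)}$ has $\varphi(0)=\varphi'(0)=0$ and $\varphi''(s)=1-(\mathbb E[\zeta e^{s\zeta}]/\mathbb E e^{s\zeta})^2\le1$. So $\varphi(s)\le s^2/2$, and taking $s=\pm t/n$ gives
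$$
\mathbb E[\cosh(tW)\,|\,\xi]\le e^{t^2/(2n)}.\tag{4}
$$

By (3), (4), and Markov's inequality with $t=nr$, every $r\ge0$ satisfies
$$
\mathbb P\big(\|\hat P-P\|\ge r\big)\le\frac{e^{nr^2/2}}{\cosh(nr^2)}\le2e^{-nr^2/2}.\tag{5}
$$
We pass to singular values using the following classical fact.

**Lemma 4** (von Neumann, Mirsky)**.** *Let $\mathbf A,\mathbf C$ be real matrices of the same size with non-increasing singular values $(a_i)$ and $(c_i)$. Then*
$$
\langle\mathbf A,\mathbf C\rangle\triangleq\operatorname{tr}(\mathbf A^{\rm T}\mathbf C)\le\sum_ia_ic_i\qquad\text{and}\qquad\sum_i(a_i-c_i)^2\le\|\mathbf A-\mathbf C\|_{\rm F}^2.
$$

To prove it, rewrite the SVD $\mathbf A=\sum_ia_i\mathbf u_i\mathbf v_i^{\rm T}$ as $\sum_j\alpha_j\mathbf U_j$, where $\mathbf U_j=\sum_{i\le j}\mathbf u_i\mathbf v_i^{\rm T}$ and $\alpha_j=a_j-a_{j+1}\ge0$, with a zero appended to $(a_i)$. Likewise write $\mathbf C=\sum_l\gamma_l\mathbf V_l$. Since $\|\mathbf V_l\|_{\rm s}=1$, we have $\langle\mathbf U_j,\mathbf V_l\rangle=\sum_{i\le j}\mathbf u_i^{\rm T}\mathbf V_l\mathbf v_i\le j$. By symmetry it is also at most $l$. Hence
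$$
\langle\mathbf A,\mathbf C\rangle\le\sum_{j,l}\alpha_j\gamma_l\min\{j,l\}=\sum_i\sum_{j\ge i}\alpha_j\sum_{l\ge i}\gamma_l=\sum_ia_ic_i.
$$
Expanding $\|\mathbf A-\mathbf C\|_{\rm F}^2$ gives the second inequality of the lemma.

Now Cauchy–Schwarz, Lemma 4, and (2) yield
$$
\sum_{i=1}^k|\hat\sigma_i-\sigma_i|\le\sqrt k\,\|\boldsymbol\Delta\|_{\rm F}\le\frac{\sqrt k}{p_0}\,\|\hat P-P\|.\tag{6}
$$
The first bound of the theorem is (5) with $r=p_0\delta/\sqrt k$. The second follows from the first, because $q\le q^{1/4}$ and $2<e$. ∎

The next corollary improves the risk bound $(6k+8k\log(nk))/(p_0^2n)$ of [4, Corollary 5].

**Corollary 5** (Squared $\ell^1$-Risk Bound)**.** *For every $n\ge1$,*
$$
\mathbb E\Big[\Big(\sum_{i=1}^k|\hat\sigma_i-\sigma_i|\Big)^2\Big]\le\frac{k}{p_0^2n}.
$$

*Proof.* Square (6) and use $\mathbb E\|\hat P-P\|^2=\sum_zP(z)(1-P(z))/n\le1/n$. ∎

### B. Estimation of Dominant Features

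Let $\hat f_i^*\triangleq\hat{\boldsymbol\psi}_i^X/\sqrt{P_X}$, and let $\check f_i^*$ be $\hat f_i^*$ minus its mean under $P_X$. By (1), $\tilde{\mathbf B}\hat{\boldsymbol\psi}_i^X$ has entries $\sqrt{P_Y(y)}\,(\mathbf P_{X|Y}\check f_i^*)(y)$. The loss considered in [4] is therefore
$$
L\triangleq\sum_{i=1}^k\Big(\|\mathbf P_{X|Y}f_i^*\|_{P_Y}^2-\|\mathbf P_{X|Y}\check f_i^*\|_{P_Y}^2\Big)=\sum_{i=1}^k\Big(\sigma_i^2-\|\tilde{\mathbf B}\hat{\boldsymbol\psi}_i^X\|^2\Big)\le k.
$$
Put $d\triangleq|\mathcal X|+|\mathcal Y|$.

**Theorem 6** (Estimation Tail Bound II)**.** *For every $\delta\ge0$,*
$$
\mathbb P(L\ge\delta)\le d\exp\Big(-\frac{np_0\delta^2}{64k^2}\Big).
$$

*Proof.* Since $L\le k$, we may assume $\delta\le k$. Let $\varepsilon\triangleq\|\boldsymbol\Delta\|_{\rm s}$.

*Step 1: Reduction to $\varepsilon$.* Lemma 4, applied to $\sum_{i\le k}\sigma_i\boldsymbol\psi_i^Y(\boldsymbol\psi_i^X)^{\rm T}$ and $\hat{\mathbf B}$, gives
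$$
\sum_{i\le k}\sigma_i\hat\sigma_i\ge\sum_{i\le k}\sigma_i(\boldsymbol\psi_i^Y)^{\rm T}\hat{\mathbf B}\boldsymbol\psi_i^X\ge\sum_{i\le k}\sigma_i(\sigma_i-\varepsilon).
$$
Also $\|\tilde{\mathbf B}\hat{\boldsymbol\psi}_i^X\|\ge\hat\sigma_i-\varepsilon$. Using $a^2-b^2\le2a(a-b)$, we obtain
$$
L\le2\sum_{i\le k}\sigma_i(\sigma_i-\hat\sigma_i+\varepsilon)\le4\varepsilon\sum_{i\le k}\sigma_i\le4k\varepsilon.\tag{7}
$$

*Step 2: Row sums.* Index $d\times d$ matrices by the disjoint union of $\mathcal X$ and $\mathcal Y$, with standard basis vectors $\mathbf e_x,\mathbf e_y$ and all-ones vector $\mathbf 1$. Let $\mathbf D\triangleq\operatorname{diag}(P_X,P_Y)$, and define
$$
\mathbf A_i\triangleq p_0\mathbf D^{-1}\big(\mathbf e_{X_i}\mathbf e_{Y_i}^{\rm T}+\mathbf e_{Y_i}\mathbf e_{X_i}^{\rm T}\big),\qquad\bar{\mathbf A}\triangleq\mathbb E\mathbf A_i,\qquad\mathbf S\triangleq\sum_{i=1}^n(\mathbf A_i-\bar{\mathbf A}).
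$$
Then
$$
\mathbf D^{1/2}\mathbf S\mathbf D^{-1/2}=np_0\begin{bmatrix}\mathbf 0&\boldsymbol\Delta^{\rm T}\\\boldsymbol\Delta&\mathbf 0\end{bmatrix}.
$$
So $\mathbf S$ has real eigenvalues, the largest being $np_0\varepsilon$, and $e^{\theta np_0\varepsilon}\le\operatorname{tr}e^{\theta\mathbf S}$ for $\theta\ge0$.

The purpose of this scaling is that $\mathbf A_i\ge\mathbf 0$, $\mathbf A_i\mathbf 1\le\mathbf 1$, and $\bar{\mathbf A}\mathbf 1=p_0\mathbf 1$. Let $\boldsymbol\Pi$ be any product of factors from $\{\mathbf A_1,\dots,\mathbf A_n,\bar{\mathbf A}\}$. Let $\nu$ be the number of distinct sample indices in it plus the number of factors $\bar{\mathbf A}$. Then
$$
\mathbb E[\boldsymbol\Pi\mathbf 1]\le p_0^\nu\mathbf 1,\qquad\text{and hence}\qquad0\le\mathbb E\operatorname{tr}\boldsymbol\Pi\le d\,p_0^\nu.\tag{8}
$$
To see this, remove the rightmost factor and use induction. If that factor is an $\mathbf A_i$ that also occurs earlier, use $\mathbf A_i\mathbf 1\le\mathbf 1$. Otherwise it is independent of the earlier factors, and its mean sends $\mathbf 1$ to $p_0\mathbf 1$.

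*Step 3: Expansion.* Consider a term of $\mathbf S^m$ with indices $i_1,\dots,i_m$, among which $i$ occurs $r_i$ times. We claim that
$$
\Big|\mathbb E\operatorname{tr}\prod_{j=1}^m(\mathbf A_{i_j}-\bar{\mathbf A})\Big|\le d\prod_{i=1}^nc_{r_i},\tag{9}
$$
where $c_0=1$, $c_1=0$, $c_2=p_0+p_0^2$, and $c_r=2^rp_0$ for $r\ge3$.

To prove this, expand the differences one index at a time and apply (8) to each resulting product. The weight $p_0^\nu$ factors over the indices, which contribute as follows.

- If $r_i=1$, the expectation vanishes by independence.
- If $r_i=2$, each of the two mixed choices has the same expectation as the choice $(\bar{\mathbf A},\bar{\mathbf A})$. The four choices thus reduce to $(\mathbf A_i,\mathbf A_i)$ minus $(\bar{\mathbf A},\bar{\mathbf A})$, with weights $p_0$ and $p_0^2$.
- If $r_i\ge3$, there are $2^{r_i}$ choices, each of weight at most $p_0$.

This proves (9).

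There are $m!/\prod_ir_i!$ index sequences with given multiplicities, and $p_0\le1/2$ because $K\ge2$. Summing the exponential series for $0\le\theta\le1/8$, we get
$$
\mathbb E\operatorname{tr}e^{\theta\mathbf S}\le d\Big(\sum_{r\ge0}\frac{c_r\theta^r}{r!}\Big)^n\le d\Big(1+\frac34p_0\theta^2+\frac{p_0(2\theta)^3}{6(1-2\theta)}\Big)^n\le d\,e^{np_0\theta^2},
$$
since the last fraction is at most $\frac29p_0\theta^2$. By Markov's inequality, $\mathbb P(\varepsilon\ge2\theta)\le d\,e^{-np_0\theta^2}$. Taking $\theta=\delta/(8k)$ and using (7) completes the proof. ∎

**Corollary 7** (Mean Squared Loss Bound)**.** *For every $n\ge1$,*
$$
\mathbb E[L^2]\le k^2\min\Big\{1,\ \frac{64(1+\log d)}{p_0n}\Big\}.
$$

*Proof.* Lemma 4, applied to $\tilde{\mathbf B}^{\rm T}\tilde{\mathbf B}$ and $\sum_{i\le k}\hat{\boldsymbol\psi}_i^X(\hat{\boldsymbol\psi}_i^X)^{\rm T}$, shows that $L\ge0$. Hence $L^2\le k^2$. With $a=64k^2/(p_0n)$, Theorem 6 gives $\mathbb E[L^2]\le\int_0^\infty\min\{1,d\,e^{-s/a}\}\,\mathrm ds=a(1+\log d)$. ∎

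This recovers the bound $64k^2(\log(p_0nd)-3)/(p_0n)$ of [4, Corollary 7]. If $p_0n\ge e^4$, then $1+\log d\le\log(p_0nd)-3$. Otherwise, the hypothesis $p_0nd\ge64$ made there forces that bound to exceed $k^2$.
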